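# The exact sample size threshold of random slicing in vintage factor analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vintage factor analysis estimates a loading matrix by rotating the leading principal components. The deflation varimax of Bing, He, Jin and Zhang provably finds the rotation when it is well initialized. Their best initializer draws $N$ Gaussian slices of the fourth cumulant tensor and takes a singular vector of the most promising one. With $r$ factors, its guarantee needs $n\gtrsim r^3\log n$ observations, whereas the subsequent iterations need only $n\gtrsim r^2\log n$.

We determine how far this requirement can be lowered. For factors with excess kurtosis $\kappa$, the initializer has a phase transition at $n_*=r^3/(18\kappa^2\log(Nr))$. Its squared overlap with the nearest factor direction is asymptotically $(1-n_*/n)_+$. We then optimize over all rotation invariant ways of drawing the slices and all ways of selecting one. The best possible threshold is $r^3/(18\kappa^2\log^2(Nr))$, and rank-one slices attain it. Below it, every eigenvector of every slice is nearly orthogonal to every factor direction. The thresholds depend on the factor distributions only through $\kappa$. The results allow correlated Gaussian noise, an ambient dimension larger than $n$, and up to $\exp(r^{1/2-\delta})$ slices.

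## 1 Introduction

In vintage factor analysis the data are reduced to a few principal components (PCs), which are then rotated, usually by the varimax criterion [12, 22]. We study the rotation under the model
$$X=\Lambda Z+E. \tag{1.1}$$
Here $X\in\mathbb R^p$ is observed, $Z\in\mathbb R^r$ has independent leptokurtic entries, $E$ is Gaussian noise, and $\Lambda$ is the loading matrix. Let $\mathbf X,\mathbf Z,\mathbf E$ hold $n$ independent copies as columns. Let $U=(U_1,\dots,U_n)\in\mathbb R^{r\times n}$ be the first $r$ PCs of $\mathbf X$, scaled so that $UU^\top=nI$. The rotation to be estimated is the orthogonal matrix $\bar A$ nearest to $U\mathbf Z^\top/n$.

Bing, He, Jin and Zhang [9] estimate the columns $\bar A_j$ one at a time by projected gradient descent (PGD). Their starting points come from *slices* of the sample cumulant tensor,
$$S(G)=\frac1n\sum_{t=1}^n(U_t^\top GU_t)\,U_tU_t^\top-\operatorname{tr}(G)I-2G,\qquad G=G^\top. \tag{1.2}$$
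A slice estimates $3\kappa\sum_j(\bar A_j^\top G\bar A_j)\bar A_j\bar A_j^\top$, whose eigenvectors are the columns of $\bar A$. Put
$$\omega_n=\sqrt{r\log(n)/n}+\sqrt{\epsilon^2p\log(n)/n},$$
where $\epsilon^2$ is the noise level. Theorem 8 of [9] shows that the best of many Gaussian slices is a good start if
$$r(\omega_n+\epsilon^2)\le c. \tag{1.3}$$
This is the most demanding condition behind their optimal rate for $\Lambda$. We ask whether the cubic sample size in (1.3) comes from the proof, from the choice of Gaussian slices, or from slicing itself.

### 1.1 Related literature

*Random slicing and independent component analysis (ICA).* Repeated slicing as an initializer is due to Anandkumar, Ge and Janzamin [2]. Their guarantee for ICA also needs about $r^3$ observations; see the survey [3]. Rank-one slices have been used before, for instance in [23].

Auddy and Yuan [4] examined how slicing is affected by sampling error. They reached about $r^2$ observations by first replacing the sample cumulant with a refined estimator. Referring to their sample splitting, [9] remark that the factor $r$ in (1.3) could become $\sqrt r$. Lower bounds are available for low-degree polynomials and for the global maximizer of the sample kurtosis, both near $n=r^2$ [4], and for one step of FastICA [21]. We know of no earlier lower bound or exact threshold for slicing.

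*Spiked random matrices.* Our transition is of the type found by Baik, Ben Arous and Péché [5], and the overlap formula is that of a spiked Wigner matrix [7]. Spectral initializers for phase retrieval have been analyzed and optimized in the same spirit [16, 18].

The present problem differs in three ways. The signal has full rank. The signal and the noise come from the same whitened sample. The selected slice is an extreme one among possibly superpolynomially many. We use the sharp matrix concentration theory of [6, 10], the subordination function of [8], and the description of outliers through spectral measures in [19].

### 1.2 Our contributions

Our first contribution is a lower bound for all slicing designs (Theorem 1). The slicing matrices may have any spectra and may depend on each other. The slice may even be selected with knowledge of $\bar A$. Below the threshold, no equivariant function of the selected slice is informative, whatever it costs to compute (Corollary 1).

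Our second contribution is to show that the bound is exact, in its constant and in the limiting overlap (Theorem 2). The thresholds are as follows.

| Slices | To find one column | To find all columns |
|---|---|---|
| Gaussian, as in [9] | $\dfrac{r^3}{18\kappa^2\log(Nr)}$ | $\dfrac{r^3}{18\kappa^2\log N}$ |
| Best possible, attained by rank one | $\dfrac{r^3}{18\kappa^2\log^2(Nr)}$ | $\dfrac{r^3}{18\kappa^2\log^2N}$ |

Our third contribution is to obtain the rate of [9] for $\Lambda$ down to these thresholds (Theorem 3). This also weakens the noise conditions in (1.3) by polynomial factors of $r$.

Section 2 defines the procedures, Section 3 lists the assumptions, and Section 4 states the results. Proofs are in the appendices.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar, vector or matrix, $\|V\|_{L_q}=(\mathbb E\|V\|^q)^{1/q}$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\operatorname{Diag}(G)$ is the diagonal part of $G$. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$. Limits are taken as $r\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C$ may depend on the constants in the hypotheses.

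## 2 Methodology

### 2.1 Deflation varimax rotation

From a unit vector $q$, the PGD of [9] repeats the update
$$q\ \leftarrow\ \frac{q+\gamma\, g(q)}{\|q+\gamma\, g(q)\|},\qquad g(q)=\tfrac13(I-qq^\top)S(qq^\top)q, \tag{2.1}$$
with a small constant step size $\gamma$. The outputs $\widehat Q_1,\dots,\widehat Q_r$ of $r$ runs are replaced by the nearest orthogonal matrix. The estimator $\widehat\Lambda$ is the matrix of PCA loadings times this rotation, scaled to unit operator norm.

### 2.2 Slicing designs and selection rules

A *design* is a list $G_1,\dots,G_N$ of random symmetric matrices with $\|G_k\|_F=1$. Its slices are
$$S_k=\Pi_k\,S(G_k)\,\Pi_k .$$
Here $\Pi_k=I$, except that for $G_k=u_ku_k^\top$ we also allow $\Pi_k=I-u_ku_k^\top$. Two designs with independent terms are of special interest.

- In the *Gaussian design*, $G_k$ is the normalized symmetric part of a matrix with independent $\mathcal N(0,1)$ entries.
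- In the *rank-one design*, $G_k=u_ku_k^\top$ with $u_k$ uniform on the sphere, and $\Pi_k=I-u_ku_k^\top$.

The *gap* of $S_k$ is $\sigma_1(S_k)-\sigma_2(S_k)$. Its *leading vector* is a unit eigenvector for an eigenvalue of largest modulus.

**Algorithm 1 (projection, from [9]).** In each of $r$ rounds, let $\widehat P=I-\sum\widehat Q_i\widehat Q_i^\top$, where the sum is over earlier rounds. Among the matrices $\widehat PS_k\widehat P$, choose one with the largest gap. Run (2.1) from its leading vector.

**Algorithm 2 (screening).** Go through the slices in decreasing order of gap, and run (2.1) from each leading vector. Keep an output if its inner products with those already kept are below $1/2$ in modulus. Stop when $r$ outputs have been kept. This is a simple form of the clustering step in [2].

**Remark 1 (Centering).** The slice displayed in Section 5.2 of [9] subtracts $G+G^\top$ without the factor $1/3$ that their moment formula calls for. It also retains a multiple of the identity. We use the centering (1.2), under which $S(G)/3$ estimates their population matrix. Normalizing their Gaussian matrices multiplies all gaps by a common factor, up to $1+o(1)$, and this does not affect our proofs.

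## 3 Assumptions

The first assumption collects Assumptions 1–3 of [9].

**Assumption 1.** The entries of $Z$ are independent, with mean zero, variance one and bounded sub-Gaussian constants. They satisfy $\mathbb EZ_j^4=3+3\kappa$ with $\kappa\ge c$. The loadings satisfy $1=\sigma_1(\Lambda)\ge\sigma_r(\Lambda)\ge c$. The noise $E\sim\mathcal N_p(0,\epsilon^2\Sigma_E)$ is independent of $Z$, and $\|\Sigma_E\|=1$.

The factors may be skewed, discrete or differently distributed, and $\epsilon=0$ is allowed.

**Assumption 2.** Let $\ell=\log(Nr)$. For some fixed $\delta\in(0,1/4]$,
$$\sqrt r\,(\omega_n+\epsilon^2)\le r^{-\delta},\qquad n\le r^{1/\delta},\qquad \ell\le r^{1/2-\delta}.$$

The first inequality is the relaxation of (1.3) mentioned in Section 1.1, with a polynomial margin. It implies $n\ge r^{2+2\delta}$.

**Assumption 3.** The design is independent of the data. The law of each pair $(G_k,\Pi_k)$ is invariant under orthogonal conjugation.

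This says that the design has no prior knowledge of $\bar A$. Any fixed list of matrices satisfies it after one common random rotation.

## 4 Theoretical guarantees

For $a\in\{1,2\}$ define
$$n_a(t)=\frac{r^3}{18\kappa^2t^{a}}.$$

### 4.1 A lower bound for every design

The following quantity measures how well any eigenvector of any slice approximates $\bar A_j$:
$$\mathrm{ov}_j=\max_{k\le N}\ \max\bigl\{\|P\bar A_j\|^2:\ P\text{ is the projector onto an eigenspace of }S_k\bigr\}.$$

**Theorem 1.** Grant Assumptions 1–3. Take $a=2$ for an arbitrary design, or $a=1$ for the Gaussian design.

(a) If $n/n_a(\ell)\to\lambda\in[0,\infty)$, then
$$\max_j\mathrm{ov}_j\le(1-1/\lambda)_++o_{\mathbb P}(1).$$
If $\lambda<1$, then $\max_j\mathrm{ov}_j\le r^{-\delta/27}$ w.h.p.

(b) If $N\ge r$ and $n/n_a(\log N)\to\lambda<1$, then $\mathrm{ov}_j\le r^{-\delta/27}$ for all but $o_{\mathbb P}(r)$ indices $j$.

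*Proof.* See Appendix C.1. ∎

The bound extends beyond eigenvectors. Call a randomized map $S\mapsto q(S)$ into the unit sphere *equivariant* if $q(OSO^\top)$ and $Oq(S)$ have the same law, up to sign, for every orthogonal $O$.

**Corollary 1.** In Theorem 1(a), let $\lambda<1$. Choose an index $k$ by any rule, which may use the data, the design and $\bar A$. Then start (2.1) from $q(S_k)$, for any equivariant map. W.h.p., the starting point and the first $r^{\delta/120}$ iterates all satisfy $\|\bar A^\top q\|_\infty\le2r^{-\delta/60}$.

*Proof.* See Appendix C.1. ∎

**Remark 2 (Scope).** By Corollary 1, the relaxed form of (1.3) does not suffice for the initializer of [9], even after the $O(\log n)$ iterations that their theory prescribes. The corollary says nothing about much longer runs. Nor does it cover methods that process many slices jointly or learn the design from the data. The estimator of [4] shows that one can do better outside our class.

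### 4.2 Sharpness of the lower bound

From now on, $a=1$ refers to the Gaussian design and $a=2$ to the rank-one design.

**Theorem 2.** Grant Assumptions 1–3, use either of the two designs, and let $N\ge r$. Suppose $n/n_a(\ell)\to\lambda\in[0,\infty)$. Let $\widehat u$ be the first starting point of Algorithm 1. Then, for some random index $j$,
$$(\widehat u^\top\bar A_j)^2\to(1-1/\lambda)_+\qquad\text{and}\qquad\max_{i\ne j}|\widehat u^\top\bar A_i|\to0$$
in probability.

*Proof.* See Appendix C.2. ∎

**Remark 3 (Optimal rule and optimal design).** The largest gap rule of [9] thus does as well as an oracle. Their design, however, loses a factor $\log(Nr)$ in sample size. A slice has a noise bulk of radius about $2\sqrt{2r/n}$, and a signal eigenvalue $3\kappa\bar A_j^\top G\bar A_j$ separates from the bulk once it exceeds half this radius. The largest value of $|\bar A_j^\top G_k\bar A_j|$ is about $2\sqrt\ell/r$ for Gaussian slices and $2\ell/r$ for rank-one slices.

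**Remark 4 (Slices against observations).** Suppose $n=r^{3-b}$ with $0<b<1$, and that the noise obeys Assumption 2. The least number of slices that gives an informative start then satisfies
$$\log N\sim\frac{r^{b/2}}{\sqrt{18}\,\kappa}.$$
This describes the trade-off at every exponent strictly between $r^2$ and $r^3$. For Gaussian slices and $b<1/2$, the requirement is $\log N\sim r^b/(18\kappa^2)$.

### 4.3 Estimating the loading matrix

We use the following consequence of Theorems 1 and 3–5 of [9]. Their target rotation differs from $\bar A$ by $O_{\mathbb P}(\omega_n+\epsilon^2)$.

**Fact 1.** Grant Assumptions 1 and 2, and fix $0<\nu<\mu<1$. W.h.p., the iteration (2.1) ends within $O(\omega_n+\epsilon^2)$ of $\pm\bar A_j$ from every start $q$ with
$$|\bar A_j^\top q|\ge\mu,\qquad|\bar A_j^\top q|-\max_{i\ne j}|\bar A_i^\top q|\ge\nu .$$
If $r$ starting points meet this condition for $r$ different indices $j$, then
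$$\min_P\|\widehat\Lambda-\Lambda P\|_F=O_{\mathbb P}\bigl(\sqrt r\,(\omega_n+\epsilon^2)\bigr), \tag{4.1}$$
where $P$ ranges over signed permutations.

**Theorem 3.** Grant Assumptions 1–3, use either of the two designs, and let $N\ge r^2$.

(a) If $n/n_a(\log N)\to\lambda\in(1,\infty)$, then Algorithm 2 achieves (4.1).

(b) If $n\ge C_0\,n_a(\log N)$ for a large absolute constant $C_0$, then Algorithm 1 achieves (4.1).

*Proof.* See Appendix C.3. ∎

Part (a) matches Theorem 1(b), including the constant. Part (b) lowers the requirement of [9] from $n\gtrsim r^3\log n$ to $n\gtrsim r^3/\log N$. It also replaces their conditions $\epsilon^2\lesssim r^{-1}$ and $\epsilon^2p\log(n)/n\lesssim r^{-2}$ by $\epsilon^2\lesssim r^{-1/2-\delta}$ and $\epsilon^2p\log(n)/n\lesssim r^{-1-2\delta}$.

## Appendix A. Decomposition of the slices

Assumptions 1–3 are in force throughout. Put $\chi=r^{-1/2-\delta}$ and $\alpha=r^{-1/4}$, so that $\omega_n+\epsilon^2\le\chi$ and $\epsilon\le\alpha$.

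We freely use standard tools from [15]: norm bounds for sub-Gaussian matrices, Gaussian concentration, and the Hanson–Wright, matrix Bernstein, Weyl and Davis–Kahan inequalities. Other quoted results are stated in Appendix D.

### A.1 The principal components

**Lemma 1.** On an enlarged probability space there is a $3r\times n$ matrix $Y$ with independent entries, whose first $r$ rows are $\mathbf Z$ and whose other entries are standard normal. There is also a deterministic $B_0\in\mathbb R^{r\times3r}$ such that:

1. $B_0B_0^\top=I$ and $B_0=(I,0,0)+O(\alpha)$, and the first $r\times r$ block of $B_0$ is $I+O(\chi)$;
2. w.h.p., $\bar A^\top U=BY$ for some $B=B_0+O(\chi)$.

*Proof.* W.h.p., $\|\mathbf E\|\lesssim\sqrt n$ and
$$\|\mathbf X\mathbf X^\top/n-\Lambda\Lambda^\top\|\lesssim\sqrt{r/n}+\epsilon\sqrt{p/n}+\epsilon^2(1+p/n)\lesssim\chi .$$
Let $V$ hold the top $r$ eigenvectors of $\mathbf X\mathbf X^\top$. Put $F=(V^\top\Lambda)^{+}V^\top$, where $+$ denotes the pseudoinverse. By Davis–Kahan, w.h.p. $F\Lambda=I$ and $F-\Lambda^+=F(I-\Lambda\Lambda^+)=O(\chi)$. Hence
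$$F\mathbf X=\mathbf Z+\Lambda^+\mathbf E+\Omega,\qquad\Omega=(F-\Lambda^+)\mathbf E=O(\chi\sqrt n).$$

Write $\mathbf E=\epsilon\Sigma_E^{1/2}\Xi$ with $\Xi$ standard normal. Choose a $p\times r$ matrix $J$ with orthonormal columns whose span contains the rows of $\Lambda^+\Sigma_E^{1/2}$. With $\Xi_1=J^\top\Xi$, we have $\Lambda^+\mathbf E=C_1\Xi_1$ for a deterministic $C_1=O(\epsilon)$.

Condition on $(\mathbf Z,\Xi_1)$, and let $\mathcal V\subset\mathbb R^n$ be the span of their rows. If an orthogonal matrix $O$ fixes $\mathcal V$ pointwise, then $\Xi\mapsto\Xi O$ preserves the conditional law. This map leaves $\mathbf X\mathbf X^\top$ and $F$ unchanged, and sends $\Omega$ to $\Omega O$.

Project the rows of $\Omega$ onto $\mathcal V^\perp$, and complete their span uniformly at random to dimension $r$. By the invariance, the result is a uniformly distributed subspace of $\mathcal V^\perp$. The projected row space of a standard normal $r\times n$ matrix $\Xi_2$, independent of $(\mathbf Z,\Xi_1)$, has the same conditional law. Couple the two subspaces to be equal, and let $Y$ stack $\mathbf Z,\Xi_1,\Xi_2$.

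Now $\Omega=C_2Y$ for some $C_2$. Since $YY^\top/n=I+O(\sqrt{r/n})$ w.h.p., we have $C_2=O(\chi)$. Put $B_0=(I+C_1C_1^\top)^{-1/2}(I,C_1,0)$. Then $F\mathbf X=(B_0+O(\chi))Y$, and the same holds after whitening $F\mathbf X$ symmetrically.

The whitened matrix has the same row space as $U$. It therefore equals $O_1^\top U$ for an orthogonal $O_1$. Finally, $U\mathbf Z^\top/n=O_1+O(\chi)$, so $\bar A=O_1+O(\chi)$. ∎

### A.2 Removing the whitening

For a vector $y$ and a symmetric matrix $H$, put $Q=yy^\top-I$ and
$$h(y;H)=\operatorname{tr}(HQ)\,Q-2HQ-2QH-2H .$$
For a column $Y_t$ of $Y$, independence of the entries gives
$$\mathbb E\,h(Y_t;H)=K(H):=3\kappa\sum_{j\le r}H_{jj}e_je_j^\top .$$
The vectors $\xi_t=B_0Y_t$ are i.i.d. with identity covariance. Define
$$\mathcal W(G)=\frac1n\sum_{t=1}^n\bigl(h(\xi_t;G)-\mathbb E\,h(\xi_t;G)\bigr).$$

**Lemma 2.** W.h.p., for all symmetric $G$ with $\|G\|_F=1$, we have $\|\mathcal W(G)\|\lesssim r\sqrt{\log(r)/n}$ and
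$$\bigl\|\bar A^\top S(\bar AG\bar A^\top)\bar A-3\kappa\operatorname{Diag}(G)-\mathcal W(G)\bigr\|\lesssim r^{-\delta}\sqrt{\frac{r\log r}{n}}+\chi\Bigl(\max_j\|Ge_j\|+\chi\Bigr).$$

*Proof.* Let $Q_t=Y_tY_t^\top-I$, $\Delta=n^{-1}\sum_tQ_t$ and $\mathcal E(H)=n^{-1}\sum_th(Y_t;H)-K(H)$. W.h.p., $\Delta=O(\sqrt{r/n})$.

View $Q_t$ as a vector. Its covariance has bounded operator norm, and $\|Q_t\|_F\le Cr$ outside an event of probability $e^{-r}$. Apply matrix Bernstein to the sample covariance of the $Q_t$, truncated at this level. Since $\mathcal E(H)$ is the centered sample covariance applied to $H$, minus $2H\Delta+2\Delta H$, we get w.h.p.
$$\sup_{\|H\|_F\le1}\|\mathcal E(H)\|_F\lesssim r\sqrt{\log(r)/n}. \tag{A.1}$$
The first claim follows because $\mathcal W(G)=B_0\,\mathcal E(B_0^\top GB_0)B_0^\top$.

Put $H=B^\top GB$. Using $B(I+\Delta)B^\top=I$ and expanding (1.2),
$$\bar A^\top S(\bar AG\bar A^\top)\bar A=B\bigl[K(H)+\mathcal E(H)-\operatorname{tr}(H\Delta)\Delta-2\Delta H\Delta\bigr]B^\top .$$
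The last two terms are $O(\sqrt r\|\Delta\|^2)=O(r^{-\delta}\sqrt{r/n})$. By (A.1), replacing $B$ by $B_0$ throughout the second term costs $O(\chi r\sqrt{\log(r)/n})$.

The first term is $3\kappa\sum_{j\le r}(b_j^\top Gb_j)b_jb_j^\top$, where $(b_1,\dots,b_r)=I+O(\chi)$ is the first block of $B$. It remains to note that $|b_j^\top Gb_j-G_{jj}|\lesssim\chi(\|Ge_j\|+\chi)$ and $|G_{jj}|\le\|Ge_j\|$. ∎

### A.3 The signal in a slice

From now on we work in the basis $\bar A$. That is, we write $G_k,\Pi_k,S_k$ for their conjugates by $\bar A^\top$, and the targets become $e_1,\dots,e_r$. By Assumption 3, each pair $(G_k,\Pi_k)$ keeps its law and is still independent of $Y$. For the two special designs, this holds jointly over $k$.

**Lemma 3.** Let $G$ be uniform among the symmetric matrices with a given spectrum, with $\|G\|_F=1$ and $\|G\|=\beta$. Put $G_0=G-(\operatorname{tr}G/r)I$. Uniformly in $1\le t\le2\ell$,
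$$\mathbb P\Bigl\{|(G_0)_{jj}|>(2+o(1))\frac{\sqrt t+\beta t}{r}\Bigr\}\le3e^{-t}.$$
Moreover, with probability at least $1-e^{-2\ell}$,
$$\max_j\|Ge_j\|\lesssim\sqrt{\ell/r},\qquad\|\operatorname{Diag}(G_0)\|_F\lesssim(1+\beta\sqrt\ell)/\sqrt r .$$

*Proof.* Let $g$ be an independent standard normal vector. The entry $(G_0)_{jj}$ has the law of $g^\top G_0g/\|g\|^2$. We have $\|G_0\|_F\le1$, $\|G_0\|\le\beta+r^{-1/2}$ and $t=o(r)$. Applying Lemma 9(a) to the numerator and the denominator gives the first claim.

Similarly, $\|Ge_j\|$ has the law of $\|Gg\|/\|g\|$, and Gaussian concentration gives the second claim. For the third, the function $O\mapsto\|\operatorname{Diag}(OG_0O^\top)\|_F$ is $2\beta$-Lipschitz on $SO(r)$. Its mean square is $2\|G_0\|_F^2/(r+2)$, so Lemma 9(b) applies. ∎

For a pair $(G,\Pi)$, let $w=\xi_1^\top G\xi_1-\operatorname{tr}G$ and $H=B_0^\top GB_0$. Then
$$s^2:=\mathbb Ew^2=2+3\kappa\sum_{j\le r}H_{jj}^2\in[2,C]. \tag{A.2}$$
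Let $\tau=0$ if $|\operatorname{tr}G|\le1$, and $\tau=\operatorname{tr}G/r$ otherwise. In particular, $\tau=0$ whenever $\Pi\ne I$. Define
$$D=\frac{3\kappa}{s}\sqrt{\frac nr}\,\operatorname{Diag}(G-\tau I),\qquad W=\frac1s\sqrt{\frac nr}\;\Pi\,\mathcal W(G)\,\Pi,\qquad\rho=\frac{\|D\|_F}{\sqrt r}.$$
A subscript $k$ refers to the pair $(G_k,\Pi_k)$. The normalized slice
$$M_k=s_k^{-1}\sqrt{n/r}\,(S_k-3\kappa\tau_kI)$$
has the same eigenspaces as $S_k$.

Call a pair *flat* if $\max_j\|Ge_j\|\le\alpha$. Call it *regular* if in addition $\|G\Pi\|\le\alpha$ and $\sum_jG_{jj}^2\le\alpha$.

**Proposition 1.** Take $a$ as in Theorem 1, and let $\Theta=\sqrt{n/n_a(\ell)}$. W.h.p., uniformly in $k\le N$, the pair $(G_k,\Pi_k)$ is flat, and
$$M_k=\Pi_kD_k\Pi_k+W_k+O\bigl(r^{-\delta/2}(1+\Theta)\bigr),\qquad\|D_k\|\le(1+o(1))\Theta,\qquad\rho_k=o(\Theta).$$
For the two special designs, the pairs are also regular, $\tau_k=0$, $s_k^2\to2$, and $\Pi_kD_k\Pi_k=D_k+o(\Theta)$. For these designs there are independent standard normal variables $g_{kj}$ with
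$$|(D_k)_{jj}|=(1+o(1))\,\Theta\,\bigl(|g_{kj}|/\sqrt{2\ell}\bigr)^a . \tag{A.3}$$

*Proof.* Apply Lemma 3, conditionally on the spectrum, with $t=\ell+\sqrt\ell$, and take a union bound over $k$ and $j$. In general $\beta\le1$. For the Gaussian design, w.h.p. $\beta\lesssim r^{-1/2}$ for all $k$. In either case $\sqrt t+\beta t\le(1+o(1))\ell^{a/2}$.

Since $s\ge\sqrt2$ and $G_{jj}-\tau=(G_0)_{jj}+O(1/r)$,
$$\|D_k\|^2\le(1+o(1))\,\frac{9\kappa^2n}{2r}\cdot\frac{4\ell^a}{r^2}=(1+o(1))\Theta^2 .$$
Lemma 3 also gives flatness and $\rho_k=O(\Theta/\sqrt\ell)$. The expansion of $M_k$ follows from Lemma 2, because $\sqrt{n/r}\cdot\chi\sqrt{\ell/r}\lesssim r^{-\delta}\Theta$.

For the Gaussian design, the symmetric part has diagonal entries $g_{kj}$ and Frobenius norm $(1+o(1))r/\sqrt2$. W.h.p., for all $k$, we have $|\operatorname{tr}G_k|\lesssim\sqrt{\ell/r}$ and $\sum_j(G_k)_{jj}^2\lesssim1/r$.

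For the rank-one design, $u_k=g_k/\|g_k\|$ with $\|g_k\|^2=(1+o(1))r$. Here $G_k\Pi_k=0$ and $\sum_ju_{kj}^4\le\alpha^2$. Gaussian concentration gives $(\sum_jg_{kj}^6)^{1/6}\lesssim r^{1/6}+\sqrt\ell$ for all $k$. Hence $\|\operatorname{Diag}(G_k)u_k\|=o(\ell/r)$, and $\|\Pi_kD_k\Pi_k-D_k\|\le3\|D_ku_k\|=o(\Theta)$.

Finally, by Lemma 1, $H$ is within $O(\alpha)$ in Frobenius norm of $G$ padded with zeros. So (A.2) gives $s^2=2+O(\alpha)$ for regular pairs, and (A.3) follows. ∎

## Appendix B. The spectrum of one slice

In this appendix $(G,\Pi)$ is a fixed flat pair. If $\Pi=I-uu^\top$, flatness gives $\|u\|_\infty\le\alpha$. So in all cases $\Pi e_i=e_i+O(\alpha)$. Write
$$W=\sum_{t=1}^nV_t,\qquad V_t=\frac{\Pi\,\bigl(h(\xi_t;G)-\mathbb Eh(\xi_t;G)\bigr)\,\Pi}{s\sqrt{nr}},\qquad\Phi(T)=n\,\mathbb E[V_1TV_1].$$

Drop the index $t$. For $q\ge2$ and any matrix $T$, the Hanson–Wright inequality gives
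$$\|\xi^\top T\xi-\operatorname{tr}T\|_{L_q}\lesssim q\|T\|_F,\qquad\|T\xi\|_{L_q}\lesssim\sqrt q\,\|T\|_F,\qquad\|\xi\|_{L_q}\lesssim\sqrt r+\sqrt q .$$
For a unit vector $x$, the definition of $h$ gives
$$(h-\mathbb Eh)x=\psi(x)\,\xi+\varrho(x), \tag{B.1}$$
where
$$\psi(x)=w\,\xi^\top x-2\xi^\top Gx,\qquad\varrho(x)=-wx-2(\xi^\top x)G\xi+2Gx-(\mathbb Eh)x .$$
By Hölder's inequality, $\|\psi(x)\|_{L_q}\lesssim q^{3/2}$ and $\|\varrho(x)\|_{L_q}\lesssim q$. Also $\|h-\mathbb Eh\|\lesssim(1+|w|)(1+\|\xi\|^2)$. Hence, for $2\le q\le r$ and real or complex unit vectors $x,x'$,
$$\|x^\top V_tx'\|_{L_q}\lesssim\frac{q^2}{\sqrt{nr}},\qquad\|V_tx\|_{L_q}\lesssim\frac{q^{3/2}}{\sqrt n},\qquad\|V_t\|_{L_q}\lesssim q\sqrt{\frac rn}. \tag{B.2}$$

### B.1 The covariance of the noise

The noise need not be isotropic. The next lemma shows that it is isotropic as seen from each target $e_i$.

**Lemma 4.** For every complex symmetric $T$ and every $i$,
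$$e_i^\top\Phi(T)=(\operatorname{tr}T/r)\,e_i^\top+O(\alpha\|T\|).$$
If the pair is regular, then $\Phi(T)=(\operatorname{tr}T/r)\,\Pi+O(\alpha\|T\|)$.

*Proof.* Take $\|T\|=1$. In every fixed $L_q$, we have $\xi^\top\Pi T\Pi\xi=\operatorname{tr}T+O(\sqrt r)$. By (B.1), for real unit vectors $x,x'$,
$$x^\top\Phi(T)x'=\frac{\operatorname{tr}T}{s^2r}\,\mathbb E[\psi(\Pi x)\psi(\Pi x')]+O(r^{-1/2}). \tag{B.3}$$

We compute the required moments in the independent coordinates $y=Y_1$. There $w=y^\top Hy-\operatorname{tr}H$, with $\|H\|_F=1$ and $\max_j\|He_j\|\lesssim\alpha$. First, $\mathbb E[wyy^\top]=2H+K(H)=2H+O(\alpha)$.

Next we consider $\mathbb E[w^2yy^\top]$. Deleting from $w$ the centered terms that involve $y_j$ changes it by $O(\alpha)$ in every fixed $L_q$. Hence $\mathbb E[w^2y_j^2]=s^2+O(\alpha)$. For $j\ne l$, put $\mu_j=\mathbb Ey_j^3$ and $\nu_j=\mathbb Ey_j^4-3$. Expanding $w$ in $y_j$ and $y_l$ gives
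$$\mathbb E[w^2y_jy_l]=8(H^2)_{jl}+2\mu_j\mu_lH_{jj}H_{ll}+4\mu_j\mu_lH_{jl}^2+4H_{jl}(\nu_jH_{jj}+\nu_lH_{ll}).$$
The last two terms are $O(\alpha|H_{jl}|)$, so they form a matrix of Frobenius norm $O(\alpha)$. For $j=l$, the first two terms are $O(\alpha^2)$. Conjugating by $B_0$, we obtain
$$\mathbb E[w\xi\xi^\top]=2G+O(\alpha),\qquad\mathbb E[w^2\xi\xi^\top]=s^2I+8G^2+2dd^\top+O(\alpha),$$
where $d_j=G_{jj}\mathbb EZ_j^3$ and $\|d\|\lesssim1$.

Suppose $\|x\|,\|x'\|\le1$ and $\|Gx\|+|d^\top x|^{}\lesssim\alpha$. The last display then gives
$$\mathbb E[\psi(x)\psi(x')]=s^2x^\top x'+O(\alpha).$$
The vector $x=\Pi e_i$ meets this condition, so (B.3) proves the first claim. For a regular pair, $\|G\Pi\|+\|dd^\top\|\lesssim\alpha$. The same identity then holds for all $x,x'$ of norm at most one in the range of $\Pi$, which proves the second claim. ∎

### B.2 The resolvent

**Lemma 5.** Let $D$ be a deterministic diagonal matrix with $\|D\|\le C$. With probability at least $1-e^{-2\ell}$, the following holds for every symmetric matrix $M=\Pi D\Pi+W+O(r^{-\delta/2})$. Put $R=(z-M)^{-1}$ and $m=\operatorname{tr}R/r$. For all $|z|\le2r$ with $\eta=\operatorname{Im}z\in[1/r,1]$, and all $i,j$,
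$$R_{ij}=\frac{\mathbf 1\{i=j\}}{z-m-D_{ii}}+O(r^{-\delta/2}\eta^{-5}). \tag{B.4}$$

*Proof.* We have $\|R\|\le1/\eta$ and $\operatorname{Im}(z-m)\ge\eta$. A perturbation of $M$ of size $r^{-\delta/2}$ thus changes both sides by $O(r^{-\delta/2}\eta^{-4})$. So we may take $M=\Pi D\Pi+W$. Fix $z$.

*Step 1: concentration.* Let $R_t$ be the resolvent with $V_t$ omitted. It is independent of $V_t$, and
$$R=R_t+R_tV_tR_t+R_tV_tRV_tR_t . \tag{B.5}$$
By (B.2), conditionally on the other summands,
$$\|(R-R_t)_{ij}\|_{L_q}\lesssim\eta^{-3}\Bigl(\frac{q^2}{\sqrt{nr}}+\frac{q^3}{n}\Bigr). \tag{B.6}$$

Reveal the summands one at a time. The $t$-th martingale increment of $R_{ij}$ equals that of $(R-R_t)_{ij}$. So the conditional variances sum to $O(\eta^{-6}/r)$, and in particular $\operatorname{Var}(R_{ij})\lesssim\eta^{-6}/r$.

Take $q=C'\ell\ge\log n$, with $C'$ large. Lemma 9(c) gives
$$\|R_{ij}-\mathbb ER_{ij}\|_{L_q}\lesssim\eta^{-3}\Bigl(\sqrt{\frac qr}+\frac{q^3}{\sqrt{nr}}+\frac{q^4}n\Bigr)\lesssim\eta^{-3}r^{-\delta},$$
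because $q\lesssim r^{1/2-\delta}$ and $n\ge r^2$. By Markov's inequality, $|R_{ij}-\mathbb ER_{ij}|\lesssim\eta^{-3}r^{-\delta}$ outside an event of probability $e^{-q}$. The resolvent is $r^2$-Lipschitz in $z$. A union bound over $i,j$ and a grid of $r^{O(1)}$ points therefore makes the estimate uniform.

*Step 2: the mean.* We have $(z-\Pi D\Pi)R=I+\sum_tV_tR$ and $e_i^\top\Pi D\Pi=D_{ii}e_i^\top+O(\alpha)$. Insert (B.5) into $\sum_t\mathbb E(V_tR)_{ij}$. The first term contributes zero. By (B.2), the third contributes at most
$$n\eta^{-2}\,\mathbb E\bigl[\|V_1e_i\|\,\|V_1\|\,\|V_1R_1e_j\|\bigr]\lesssim\eta^{-3}\sqrt{r/n}.$$
By Lemma 4, (B.6) and the variance bound, the second contributes
$$\mathbb E[e_i^\top\Phi(R_1)R_1e_j]=\mathbb E\bigl[(\operatorname{tr}R_1/r)(R_1)_{ij}\bigr]+O(\alpha\eta^{-2})=\mathbb Em\;\mathbb ER_{ij}+O(\alpha\eta^{-4}).$$
Therefore
$$(z-\mathbb Em-D_{ii})\,\mathbb ER_{ij}=\mathbf 1\{i=j\}+O(\alpha\eta^{-4}).$$
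Divide by the first factor, whose modulus is at least $\eta$. Then remove the expectations using Step 1. ∎

### B.3 The extreme eigenvalues

Let $f(\theta)=2$ for $0\le\theta\le1$, and $f(\theta)=\theta+1/\theta$ for $\theta\ge1$.

**Lemma 6.** Let the pair be regular. Let $D$ be deterministic and diagonal, with $\|D\|\le C$ and $\|D\|_F=o(\sqrt r)$. For each fixed $\varepsilon>0$ and all large $r$,
$$\mathbb P\{\|D+W\|>f(\|D\|)+\varepsilon\}\le e^{-2\ell}.$$

*Proof.* We bound the largest eigenvalue. The same argument applies to $-D-W$.

*Step 1: reduction to a centered sum.* Put
$$x_0=\max\{\|D\|,1\}+\varepsilon/4,\qquad x_1=x_0+1/x_0+\varepsilon/4,$$
so that $x_1\le f(\|D\|)+\varepsilon/2$. Let $T=(x_0-D)^{-1}$ and $J=(x_1-D)^{-1/2}$. Both have bounded norm. Since $\operatorname{tr}T/r=1/x_0+o(1)$, Lemma 4 gives, for large $r$,
$$J\bigl(T^{-1}+\Phi(T)\bigr)J\preceq I. \tag{B.7}$$
It suffices to prove $\|JWJ\|\le1+\varepsilon'$ for a small fixed $\varepsilon'$. Indeed, this implies $D+W\preceq x_1I+\varepsilon'(x_1I-D)$.

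*Step 2: the expectation.* Truncate $V_t$ at $L=C\log^2(r)\sqrt{r/n}$ and recenter. By (B.2), this changes $\mathbb E\|JWJ\|$ by $o(1)$. It can only decrease $\Phi(T)$ and the variance parameters in Lemma 9(d).

Apply that lemma to the summands $JV_tJ$, with the positive definite matrix $J^{-1}TJ^{-1}$. By (B.7), the main term is at most one. Lemma 4 gives $\sigma\lesssim1$.

To bound $v$, let $T'$ be symmetric with $\|T'\|_F\le1$. Up to an additive constant,
$$\operatorname{tr}(hT')=w\,(\xi^\top T'\xi-\operatorname{tr}T')-4\,\xi^\top GT'\xi .$$
This has bounded variance, so $v^2\lesssim1/r$. All error terms tend to zero, and $\mathbb E\|JWJ\|\le1+o(1)$.

*Step 3: the tail.* Return to the original $V_t$, restrict it to the event $\|\xi_t\|^2\le Cr$, and recenter. Outside an event of probability $ne^{-r}$, this changes the sum by $o(1)$. It also changes the expected norm by $o(1)$.

The new summands have norm $O((1+|w_t|)\sqrt{r/n})$, where the $w_t$ are copies of $w$ and are sub-exponential. So the largest of these norms has $\psi_1$-norm $O(\log(n)\sqrt{r/n})$. By Lemma 9(e),
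$$\mathbb P\{\|JWJ\|>1+\varepsilon'\}\le ne^{-r}+e^{-cr}+3\exp\bigl(-c\sqrt{n/r}/\log n\bigr)\le e^{-3\ell}. \qquad ∎$$

## Appendix C. Proofs of the main results

Each pair $(G_k,\Pi_k)$ is independent of $Y$, and $N\le e^\ell$. Hence Lemmas 5 and 6 hold w.h.p. for all slices that meet their hypotheses, with any $D$ determined by $G_k$. We work on this event and on that of Proposition 1.

### C.1 Proofs of Theorem 1 and Corollary 1: the lower bound

*Proof of Theorem 1.* In both parts $\Theta$ is bounded; in (b) this is because $\ell\le2\log N$. Fix a slice and drop the index $k$. By Lemma 2, $\|M\|\le r$.

Let $x$ be an eigenvalue of $M$, with eigenprojector $P$. Put
$$\eta=r^{-\delta/13},\qquad z=x+\mathrm i\eta,\qquad\zeta=z-m(z).$$
With this choice, $r^{-\delta/2}\eta^{-6}=\sqrt\eta$. The spectral theorem and (B.4) give
$$\|Pe_j\|^2\le\eta\,|\operatorname{Im}R_{jj}|\le\frac{\eta}{|\zeta-D_{jj}|}+O(\sqrt\eta). \tag{C.1}$$

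Next, average (B.4) over the diagonal, take imaginary parts, and divide by $\operatorname{Im}\zeta\ge\eta$. Using Jensen's inequality,
$$\frac{\eta}{\operatorname{Im}\zeta}=1-\frac1r\sum_i\frac1{|\zeta-D_{ii}|^2}+O(\sqrt\eta)\le1-\frac1{(|\zeta|+\rho)^2}+O(\sqrt\eta). \tag{C.2}$$

If $|\zeta-D_{jj}|\ge\sqrt\eta$, then (C.1) is $O(\sqrt\eta)$. Otherwise $|\zeta|\le|D_{jj}|+\sqrt\eta$, and we bound (C.1) by (C.2), using $|\zeta-D_{jj}|\ge\operatorname{Im}\zeta$. In both cases,
$$\|Pe_j\|^2\le\Bigl(1-\frac1{(|D_{jj}|+\rho+\sqrt\eta)^2}\Bigr)_++O(r^{-\delta/26}). \tag{C.3}$$
Part (a) follows, since $\rho\to0$ and $|D_{jj}|\le\sqrt\lambda+o(1)$. If $\lambda<1$, the first term in (C.3) vanishes for large $r$.

For (b), fix $j$. Apply Lemma 3 with $t=\log N+\sqrt{\log N}$, and take a union bound over $k$ only. With probability $1-o(1)$, uniformly in $j$, we get $\max_k|(D_k)_{jj}|\le\sqrt\lambda+o(1)$. By Markov's inequality, only $o_{\mathbb P}(r)$ indices violate this bound. Apply (C.3) to the others. ∎

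*Proof of Corollary 1.* Condition on everything except the randomness of the map $q$. Let $P_1,P_2,\dots$ be the eigenprojectors of the selected slice. Every matrix $\sum_i\pm P_i$ is orthogonal and commutes with the slice.

By equivariance, $|q^\top e_j|$ therefore has the law of $|\sum_i\varepsilon_i\,q^\top P_ie_j|$, with independent random signs $\varepsilon_i$. Theorem 1 gives
$$\sum_i(q^\top P_ie_j)^2\le\sum_i\|P_iq\|^2\|P_ie_j\|^2\le r^{-\delta/27}.$$
Hoeffding's inequality and a union bound over $j$ yield $\|q\|_\infty\le r^{-\delta/60}$ w.h.p.

By Lemma 2 with $G=qq^\top$, we have $\|g(q)\|\lesssim\|q\|_\infty^2+r^{-\delta}$ for all unit vectors $q$. One step of (2.1) moves $q$ by at most $\gamma\|g(q)\|$. This is $O(r^{-\delta/30})$ as long as $\|q\|_\infty\le2r^{-\delta/60}$. By induction, the total movement in $r^{\delta/120}$ steps is $O(r^{-\delta/40})$. ∎

### C.2 Proof of Theorem 2: the largest gap rule

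For one slice, let $\theta_1\ge\theta_2$ be the two largest values of $|D_{jj}|$, attained at $j_1\ne j_2$.

**Lemma 7.** Use either special design, and let $\Theta$ be bounded. W.h.p., uniformly over the slices,
$$\sigma_1(M)=f(\theta_1)+o(1),\qquad\sigma_2(M)=f(\theta_2)+o(1).$$
Fix $c>0$. Uniformly over the slices with $\sigma_1(M)-\sigma_2(M)\ge c$, the leading vector $v$ satisfies
$$v_{j_1}^2=1-\theta_1^{-2}+o(1),\qquad\max_{j\ne j_1}|v_j|=o(1).$$

*Proof.* By Proposition 1, $M=D+W+o(1)$. Lemma 6 gives $\sigma_1(M)\le f(\theta_1)+o(1)$. Setting $D_{j_1j_1}$ to zero is a change of rank one, so Lemma 6 also gives $\sigma_2(M)\le f(\theta_2)+o(1)$.

The remaining claims are deterministic consequences of these bounds and (B.4). It suffices to prove them along any sequence of slices for which the relevant entries of $D$ converge.

Since $\rho\to0$, (B.4) gives $m=(z-m)^{-1}+o(1)$ for each fixed $z$. Also $\operatorname{Im}m<0$. So $m$ converges to the Stieltjes transform $m_0$ of the semicircle law on $[-2,2]$. The off-diagonal entries of $R$ tend to zero. If $D_{jj}\to\theta$, then $R_{jj}\to(z-m_0-\theta)^{-1}$. This is the Stieltjes transform of
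$$\pi_\theta(dx)=\frac{\sqrt{(4-x^2)_+}}{2\pi(1-\theta x+\theta^2)}\,dx+(1-\theta^{-2})_+\,\delta_{\theta+1/\theta}(dx),$$
where $\delta_x$ denotes a point mass. The spectra are bounded, so for every continuous $\varphi$,
$$\varphi(M)_{ij}\to\mathbf 1\{i=j\}\int\varphi\,d\pi_\theta .$$

The largest modulus in the support of $\pi_\theta$ is $f(|\theta|)$. Take $\varphi(x)=(|x|-f(\theta_2)+\varepsilon)_+$. The block of $\varphi(M)$ indexed by $j_1,j_2$ has a positive definite limit. So $\varphi(M)$ has rank at least two, and $\sigma_2(M)\ge f(\theta_2)-\varepsilon$. The same argument with the single index $j_1$ gives $\sigma_1(M)\ge f(\theta_1)-\varepsilon$.

Now suppose that the gap is at least $c$. Take a continuous $\varphi$ that equals one for $|x|\ge f(\theta_1)-c/3$ and zero for $|x|\le f(\theta_1)-2c/3$. For large $r$ we have $\varphi(M)=vv^\top$. The integral of $\varphi$ is $1-\theta_1^{-2}$ for the index $j_1$. It is zero for every other index, because $\varphi$ vanishes on $[-f(\theta_2),f(\theta_2)]$. ∎

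**Lemma 8.** Let $N\ge r$ and $b=\ell^{1/4}$. Say that slice $k$ *isolates $j$ at level $x$* if
$$|g_{kj}|\ge\sqrt{2x}-b\qquad\text{and}\qquad\max_{i\ne j}|g_{ki}|\le\sqrt{2\log(2r)}.$$
W.h.p., the following statements hold.

1. Some slice isolates some index at level $\ell$.
2. Every index is isolated at level $\log N$ by some slice.
3. Every slice has at least two entries with $|g_{kj}|\ge\sqrt{2\log r}-b$.

*Proof.* For $x\le\ell$ with $\sqrt{2x}>b$, we have $(\sqrt{2x}-b)^2\le2x-b^2$. For large $r$, the Gaussian tail bound then gives
$$\mathbb P\{|g|\ge\sqrt{2x}-b\}\ge c\,\ell^{-1/2}e^{-x+b^2/2}\ge\ell^2e^{-x}.$$
The condition on the other $r-1$ entries holds with probability at least $1/2$.

For statement 1, the events for different $j$ are disjoint. So each slice succeeds with probability at least $r\ell^2e^{-\ell}/2=\ell^2/(2N)$. For statement 2, each slice succeeds for a given $j$ with probability at least $\ell^2/(2N)$. In both cases the failure probability is at most $re^{-\ell^2/2}$.

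Statement 3 is trivial if $\sqrt{2\log r}\le b$. Otherwise, split the indices of each slice into two halves. A half has no qualifying entry with probability at most $e^{-\ell^2/3}$. Take a union bound over the $2N$ halves. ∎

*Proof of Theorem 2.* The case $\lambda\le1$ follows from Theorem 1. Let $\lambda>1$, and put
$$\theta_\circ=\sqrt\lambda\,(\log r/\ell)^{a/2}\le\sqrt{\lambda/2}.$$
By (A.3), Lemma 7 and statement 1 of Lemma 8, some $M_k$ has gap at least $f(\sqrt\lambda)-f(\theta_\circ)-o(1)$. This quantity is bounded away from zero.

Since $s_k^2\to2$ uniformly, the selected slice obeys the same lower bound. By statement 3, it has $\theta_2\ge\theta_\circ-o(1)$. Lemma 7 then forces $f(\theta_1)\ge f(\sqrt\lambda)-o(1)$. Proposition 1 gives $\theta_1\le\sqrt\lambda+o(1)$. Hence $\theta_1\to\sqrt\lambda$, and the second part of Lemma 7 applies. ∎

### C.3 Proof of Theorem 3: recovery of all columns

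Put $\Theta'=\sqrt{n/n_a(\log N)}$. Since $N\ge r^2$, we have $\Theta'\le\Theta\le3\Theta'/2$. By (A.3) and statement 2 of Lemma 8, every index $j$ has a slice with
$$|D_{jj}|\ge(1-o(1))\Theta',\qquad\max_{i\ne j}|D_{ii}|\le(2^{-1/2}+o(1))\Theta'. \tag{C.4}$$

(a) Here $\Theta'\to\sqrt\lambda>1$. By Lemma 7, the normalized slices in (C.4) have gaps at least some $c>0$.

Any normalized slice with gap at least $c$ has $f(\theta_1)\ge2+c-o(1)$. By Lemma 7, its leading vector meets the condition of Fact 1 at $j_1$, with constants $\mu,\nu$ that depend only on $c$.

Algorithm 2 visits these slices first. Each run ends near one column, and every column occurs. The algorithm therefore keeps exactly one output per column before it reaches any other slice. Fact 1 gives (4.1).

(b) Lemma 6 with $D=0$ gives $\max_k\|W_k\|\le2+o(1)$. Proposition 1 then gives
$$\max_k\|M_k-D_k\|\le2+o(\Theta').$$
Since $s_k^2\to2$, this remains true if we normalize every slice by $\sqrt2$ in place of $s_k$, and we do so.

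We argue by induction over the rounds. Suppose that the earlier outputs lie within $O(\chi)$ of distinct columns. Let $P$ be the coordinate projector onto the remaining columns. Then $\|\widehat P-P\|\lesssim\sqrt r\chi\to0$. For large enough $C_0$, it follows that
$$\|\widehat PM_k\widehat P-PD_kP\|\le0.01\,\Theta'\qquad\text{for all }k.$$

Apply (C.4) to a remaining index. Some $PD_kP$ then has gap at least $0.29\,\Theta'$. By Weyl's inequality, the selected $k$ gives a matrix $PD_kP$ with gap at least $0.25\,\Theta'$.

By Davis–Kahan, the selected leading vector makes an angle of sine at most $0.1$ with some remaining $e_j$. It thus meets the condition of Fact 1 with $\mu=0.9$ and $\nu=0.8$, and the round recovers a new column. This completes the induction, and (4.1) follows. ∎

## Appendix D. Auxiliary lemmas

**Lemma 9.** The following results are known.

(a) ([13]; see also [11, Section 2.4].) Let $g$ be standard normal and $T$ symmetric. For $t\ge0$,
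$$\mathbb P\{g^\top Tg-\operatorname{tr}T>2\sqrt t\,\|T\|_F+2t\|T\|\}\le e^{-t}.$$

(b) ([17, Theorem 5.17].) Let $F$ be $L$-Lipschitz on $SO(r)$ for the Frobenius norm, with $r\ge3$. Under Haar measure,
$$\mathbb P\{F>\mathbb EF+t\}\le e^{-crt^2/L^2}.$$

(c) ([20, Theorem 4.1].) Let $d_t$ be martingale differences for a filtration $(\mathcal F_t)$. For $q\ge2$,
$$\Bigl\|\sum_td_t\Bigr\|_{L_q}\le C\sqrt q\,\Bigl\|\Bigl(\sum_t\mathbb E[|d_t|^2\mid\mathcal F_{t-1}]\Bigr)^{1/2}\Bigr\|_{L_q}+Cq\,\bigl\|\max_t|d_t|\bigr\|_{L_q}.$$

(d) (The norm bound of [10], combined with Lehner's formula [14].) Let $V_t$ be independent, centered, symmetric $r\times r$ matrices with $\|V_t\|\le L$. Put
$$\Phi(T)=\sum_t\mathbb E[V_tTV_t],\qquad\sigma^2=\|\Phi(I)\|,\qquad v^2=\sup_{\|T\|_F\le1}\sum_t\mathbb E|\operatorname{tr}(V_tT)|^2 .$$
For every positive definite $T$,
$$\mathbb E\Bigl\|\sum_tV_t\Bigr\|\le\|T^{-1}+\Phi(T)\|+C\bigl\{(v\sigma)^{1/2}(\log r)^{3/4}+(L\sigma^2)^{1/3}(\log r)^{2/3}+L\log r\bigr\}.$$

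(e) ([1, Theorem 4], applied to the quadratic forms $x^\top V_tx$.) Let $V_t$ and $v$ be as in (d), without the bound $L$. Let $L_1$ be the sub-exponential ($\psi_1$) norm of $\max_t\|V_t\|$. For $0<\varepsilon<1$ and $x\ge0$,
$$\mathbb P\Bigl\{\Bigl\|\sum_tV_t\Bigr\|\ge(1+\varepsilon)\,\mathbb E\Bigl\|\sum_tV_t\Bigr\|+x\Bigr\}\le e^{-x^2/(4v^2)}+3e^{-x/(C_\varepsilon L_1)}.$$
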